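# RECENTERED HISTOGRAM LOSS: SHARP HORIZON EXPONENTS FOR VALUE LEARNING WITH DYNAMIC SUPPORT ADJUSTMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value functions trained with cross-entropy (CE) need a support, and recent methods such as Adaptive HL-Gaussian adjust it during training. We determine how much such adjustment can achieve. Consider Q-iteration with $m$ bins, rewards in $[-1,1]$, horizon $H=1/(1-\gamma)$, zero projection error, and fits that are arbitrary except that their excess CE is at most $\tau$ at every state-action pair. For small $\tau$, the best worst-case value error with a support shared by all states is $\Theta((H^2/m+H^{3/2})\sqrt\tau)$. This holds even if the support changes at every iteration with full knowledge of the environment. If each state-action pair has its own support, the best error for fixed $m$ is $\Theta(H^{3/2+1/(2(m-1))}\sqrt\tau)$. It is attained by classifying the temporal difference error on a geometric grid. Reaching order $H^{3/2}\sqrt\tau$ therefore takes $\Theta(\sqrt H)$ shared bins, but only $\Theta(\log H)$ state-wise bins. The upper bound extends to average CE error under a coverage condition. A variant whose support starts wide enough and then shrinks has a limiting error proportional to the target noise and independent of the value range. In deterministic environments, it converges exactly to the optimal value function even when $\tau$ stays at a small absolute constant.

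## 1 Introduction

Classification is now a common way to learn value functions in deep reinforcement learning (RL). The Bellman target is converted into a histogram, a network is trained with CE, and the value is read off as the mean of the predicted histogram (Bellemare et al., 2017; Imani & White, 2018; Farebrother et al., 2024). Performance depends on where the bins are placed.

The Adaptive HL-Gaussian paper [AHL] studies this dependence. It bounds the squared Bellman error by the squared support radius times the CE loss, plus a projection error, and it learns the interval by minimizing the projection error. Chang et al. (2026) learn the endpoints from a similar bound. With a radius of order $H$, such bounds give a value error of order $H^2\sqrt\tau$ at excess CE $\tau$. They leave open which support is best for the final value function, and how much any adjustment rule can gain.

In this study, we answer both questions for worst-case fits. Once the projection error is removed, the value error is governed by the spread of the labels. A shared support leaves many states far from every atom, so their labels are spread out even if their targets are deterministic. A support that follows each state's value avoids this. It must still cover temporal difference (TD) errors of all sizes between $\sqrt H$ and $H$ with only $m$ atoms, and this produces the exponent $3/2+1/(2(m-1))$.

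Our lower bounds allow any atoms, any smoothing and any schedule of adjustments, provided that $\tau$ and the projection error are small. We match their horizon exponents with the Recentered Histogram Loss (RHL), which solves one classification problem per Bellman backup. We also treat average fitting error, unbounded rewards and nonlinear readouts. All comparisons are made at equal excess CE. We do not model the optimizer that produces the fits.

## 2 Preliminaries

**Reinforcement Learning.** We consider Markov decision processes (MDPs) with countably many states, finitely many actions and horizon $H=1/(1-\gamma)\ge2$. Rewards lie in $[-1,1]$, except in Section 4.2. Write $x=(s,a)$, and let $(r,s')$ be the reward and next state. Given $Q_k$, put $V_k(s)=\max_aQ_k(s,a)$ and

$$Y_k=r+\gamma V_k(s'),\qquad Y^*=r+\gamma V^*(s'),\qquad v(x)=\operatorname{Var}(Y^*\mid x).$$

Thus $Q^*(x)=\mathbb E[Y^*\mid x]$. The error is $D_k=Q_k-Q^*$.

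**Histogram Loss in RL.** A *histogram* with $m\ge2$ bins consists of atoms $z\in\mathbb R^m$ and a label map $p$ from $\mathbb R$ to the simplex $\Delta_m$. HL-Gaussian takes $p(y)$ to be a binned, truncated Gaussian centered at $y$. The *two-hot* map clips $y$ to the range of the atoms and splits it between the two neighboring atoms so as to preserve its mean.

At $x$, the expected CE is minimized by the mean label $\pi_k(x)=\mathbb E[p(Y_k)\mid x]$. A prediction $f_k(x)\in\Delta_m$ has excess CE $\mathrm{KL}(\pi_k(x)\|f_k(x))$. We call the fits **$\tau$-accurate** if this is at most $\tau$ for all $k$ and $x$. The Hellinger distance $h(\pi,f)=\|\sqrt\pi-\sqrt f\|_2$ satisfies

$$h(\pi,f)^2\le \mathrm{KL}(\pi\|f)\le\sum_i(\pi_i-f_i)^2/f_i .$$

Starting from any $Q_0$ with values in $[-H,H]$, and with a fixed damping factor $\alpha\in(0,1]$, the iteration is

$$Q_{k+1}(x)=\operatorname{clip}_{[-H,H]}\big((1-\alpha)Q_k(x)+\alpha\langle z,f_k(x)\rangle\big).\tag{1}$$

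**Support Rules.** A *state-wise rule* selects a histogram for every $k$ and $x$ before the fit is made. It is *shared* if the histogram depends on $k$ but not on $x$, as in [AHL]. A rule has *projection error at most $\beta$* if $|\langle z,p(Y_k)\rangle-Y_k|\le\beta$ for every target that can occur. In the lower bounds, rules may know the MDP, $\tau$ and the entire history.

## 3 Method

### 3.1 Fitting Error of the Histogram Loss

We first quantify how far an accurate fit can move the predicted value.

**Proposition 3.1.** *Let $Z$ equal $z_i$ with probability $\pi_i$, and let $\mu=\mathbb EZ$.*

*(i) If $|z_i-c|\le\xi$ for all $i$, then every $f\in\Delta_m$ satisfies, with $h=h(\pi,f)$,*

$$|\langle z,f\rangle-\mu|\le2h\sqrt{\mathbb E(Z-c)^2}+\xi h^2 .$$

*(ii) For $\kappa>0$, let $\Gamma=\mathbb E\min\{(Z-\mu)^2,\kappa|Z-\mu|\}$. Whenever*

$$|b|\le\min\{\Gamma/(4\kappa),\sqrt{\tau\Gamma/2}\},$$

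*some $f$ has $\mathrm{KL}(\pi\|f)\le\tau$ and $\langle z,f\rangle=\mu+b$. In particular, if $\tau\le1/4$ and every atom is at distance at least $d$ from $\mu$, every $|b|\le d\sqrt\tau/2$ is attainable.*

Part (i) is a form of the second-order lemma of Wang et al. (2024a). Part (ii) shows that the spread of the labels is a real source of error. It persists when the projection error is zero.

### 3.2 Relationship between Value Error and Support

We begin with shared supports.

**Theorem 3.1.** *Let $0<\tau\le H^{-2}$. There is a deterministic MDP with $2m$ states on which every shared rule with projection error at most $\beta$ admits $\tau$-accurate fits with*

$$\limsup_k\|Q_k-Q^*\|_\infty\ge\frac{H^2\sqrt\tau}{32m}-H\beta .$$

*Whatever the projection error, the fits can be chosen so that $Q_k$ does not converge to $Q^*$.*

For state-wise supports, define

$$\Lambda=H^{1/(m-1)},\qquad \ell=\min\{m,\,1+\ln\Lambda\}.$$

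**Theorem 3.2.** *Let $0<\tau\le1/(\Lambda H^2)$. There is an MDP on which every state-wise rule with projection error at most $\beta$ admits $\tau$-accurate fits with*

$$\limsup_k\|Q_k-Q^*\|_\infty\ge2^{-14}\sqrt{\Lambda/\ell}\;H^{3/2}\sqrt\tau-H\beta .$$

**Remark 1.** Some restriction on the projection error is necessary. A state-wise rule that knows the MDP could otherwise put all its atoms at $Q^*(x)$.

> **Key Finding:** For small $\tau$, negligible projection error and fixed $m$: (i) no adjustment of a shared support lowers the worst-case horizon exponent below $2$; (ii) no adjustment of state-wise supports lowers it below $3/2+1/(2(m-1))$.

### 3.3 Recentered Histogram Loss Method

For a radius $\xi>0$ and a ratio $\lambda>1$, let $\mathcal G(\xi,\lambda)$ consist of the points

$$\pm\xi,\ \pm\xi\lambda^{-1},\ \dots,\ \pm\xi\lambda^{-(\lfloor m/2\rfloor-1)},$$

together with $0$ if $m$ is odd. RHL uses two-hot labels on the atoms $Q_k(x)+\mathcal G(2H,\Lambda)$. Equivalently, it classifies the TD error on a fixed grid. Since $|Y_k-Q_k(x)|\le2H$, its projection error is zero.

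---

**Algorithm 1** Value Function Update with RHL

Let $g_1,\dots,g_m$ be the points of $\mathcal G(2H,\Lambda)$.

1. For each transition, compute the TD error $r+\gamma V_k(s')-Q_k(x)$.
2. Encode it as a two-hot label on $g_1,\dots,g_m$.
3. Fit $f_k$ to these labels with the CE loss.
4. Set $Q_{k+1}(x)=\operatorname{clip}_{[-H,H]}\big(Q_k(x)+\tfrac12\langle g,f_k(x)\rangle\big)$.

---

**Theorem 3.3.** *For every MDP, every $\tau\ge0$ and all $\tau$-accurate fits, RHL satisfies*

$$\|Q_k-Q^*\|_\infty\le56\sqrt\Lambda\,H^{3/2}\sqrt\tau+2He^{-k/(4H)}.$$

*With $\alpha=1/2$ and two-hot labels on the fixed uniform grid from $-H$ to $H$, the same bound holds with first term $\big(48H^{3/2}+4H^2/(m-1)\big)\sqrt\tau$.*

Let $\mathcal E_{\rm shared}$ and $\mathcal E_{\rm state}$ be the infima, over $\alpha$ and over rules of each type with zero projection error, of the worst-case value of $\limsup_k\|Q_k-Q^*\|_\infty$. The worst case ranges over MDPs and $\tau$-accurate fits. A shared rule is also a state-wise rule, and $\Lambda\ge\ell$. The three theorems therefore give our main result.

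**Corollary 3.4.** *For $0<\tau\le1/(\Lambda H^2)$, with absolute implied constants,*

$$\mathcal E_{\rm shared}\asymp\Big(\frac{H^2}m+H^{3/2}\Big)\sqrt\tau,\qquad
\frac{2^{-14}}{\sqrt\ell}\le\frac{\mathcal E_{\rm state}}{H^{\frac32+\frac1{2(m-1)}}\sqrt\tau}\le56 .$$

*Hence error $O(H^{3/2}\sqrt\tau)$ takes $\Theta(\sqrt H)$ shared bins and $\Theta(\log H)$ state-wise bins, and no number of bins gives a smaller order.*

**Remark 2.** The factor $\ell$ is bounded when $m$ is fixed and when $m\ge1+\ln H$. It never exceeds $1+\sqrt{\ln H}$. At $\gamma=0.99$ and $m=51$ we have $m>\sqrt H$, so a shared support is already in the optimal worst-case regime. At such settings the provable advantage of recentering lies in low-noise problems, treated in Section 4.2.

## 4 Theoretical Evaluation

In this section we address three further questions: (i) Does RHL tolerate fits that are accurate only on average? (ii) Can the error be made independent of the value range? (iii) Could a fixed label map with a nonlinear readout replace recentering?

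### 4.1 RHL with Function Approximation

Let $\nu$ be the data distribution. Let $\mathcal R$ be a convex set of distributions on pairs that is closed under taking one transition and then applying any deterministic policy. We assume the coverage condition $\rho\le C\nu$ for all $\rho\in\mathcal R$.

**Theorem 4.1.** *Under this condition, suppose $\mathbb E_\nu\,h(\pi_k,f_k)^2\le\tau$ for every $k$. This holds if the average excess CE is at most $\tau$. Then, for all $\rho\in\mathcal R$ and $K\ge1$, RHL satisfies*

$$\mathbb E_\rho|Q_K-Q^*|\le10H^{3/2}\sqrt{\Lambda C\tau}+18\sqrt\Lambda\,H^3C\tau+\big(2H+4HK\sqrt{\Lambda C\tau}\big)e^{-(K-1)/(2H)}.$$

*In particular, let each $f_k$ minimize the empirical CE on $n$ fresh independent transitions from $\nu$. Suppose it does so over a class, fixed before these samples are drawn, that has at most $N$ functions and contains $\pi_k$. For $\varepsilon\in(0,1]$, the error is at most $\varepsilon$ with probability $1-\delta$ for some*

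$$K=O\big(H\log(H/\varepsilon)\big),\qquad n=O\big(C\,H^{3+1/(m-1)}\varepsilon^{-2}\log(KN/\delta)\big).$$

With $m\ge1+\ln H$, the samples per iteration scale as $H^3$ up to logarithms. This is the horizon dependence of the tabular lower bound of Azar et al. (2013). No variance weights or return distributions are estimated.

### 4.2 RHL with a Shrinking Support

Now allow unbounded rewards with bounded means, and assume $\sigma^2=\sup_xv(x)<\infty$. Put

$$\eta=\tau^{\frac12-\frac1{2m}},\qquad \omega_k=\omega_0\Big(1-\frac1{8H}\Big)^k .$$

*Shrinking RHL* uses the grid $\mathcal G(\omega_k/\eta,\tau^{-1/m})$ at iteration $k$. It clips the increment $\frac12\langle g,f_k(x)\rangle$ to $[-3\eta\omega_k,3\eta\omega_k]$ and does not clip the values.

**Theorem 4.2.** *Let $0<\eta\le1/7$.*

*(i) If $\omega_0\ge\max\{\sigma,\|Q_0-Q^*\|_\infty/(24H\eta)\}$ and the fits are $\tau$-accurate, shrinking RHL satisfies*

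$$\|Q_k-Q^*\|_\infty\le48H\eta\max\{\sigma,\omega_k\}\quad\text{for all }k.$$

*(ii) The exponent of $\tau$ is optimal for a single backup. For every histogram with $m$ bins, every $c$ and every $\sigma>0$, some target with $\mathbb E(Y-c)^2\le\sigma^2$ has a $\tau$-accurate fit with $|\langle z,f\rangle-\mathbb EY|\ge\sigma\eta/512$.*

The algorithm does not need to know $\sigma$. Overestimating $\omega_0$ by a factor $F$ costs $O(H\log F)$ iterations and leaves the limiting bound unchanged.

In a deterministic MDP, $\sigma=0$ and $Q_k\to Q^*$ geometrically, although the CE error never vanishes. The accuracy required is independent of $H$: with 51 bins, $\tau=0.01$ suffices. By Theorem 3.1, iteration (1) has no such guarantee under any shared rule.

### 4.3 Comparison with Nonlinear Readouts

Replace $\langle z,f\rangle$ in (1) by an arbitrary function $d(f)$. Say that $(p,d)$ has zero projection error if $d(\mathbb Ep(Y))=\mathbb EY$ for every finitely supported $Y$ in $[-H,H]$.

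**Theorem 4.3.** *Fix such a pair with $m$ bins, used at all states and iterations. For all sufficiently small $\tau$, depending on the pair and on $H$, there are an MDP, an initialization and $\tau$-accurate fits such that*

$$\|Q_k-Q^*\|_\infty\ge2^{-m-4}H^2\sqrt{\tau/m}\quad\text{for all }k.$$

For fixed $m$, a nonlinear readout therefore does not lower the horizon exponent below $2$. We do not claim that the dependence on $m$ is sharp.

## 5 Conclusion and Future Work

We determined how support adjustment affects the propagation of small CE errors when the projection error is zero. Once the reward scale is known, adjusting a shared support gains at most a constant factor in the worst case. Recentering at each state-action pair improves the horizon exponent for every $m\ge3$, and a geometric grid attains the best exponent.

Two limitations remain. The lower bounds concern worst-case fits, and a particular optimizer may behave better. Also, a given network may find the labels of one rule harder to fit than those of another. We have run no experiments, and measuring this effect is a natural next step.

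## A Related Work

**Histogram Losses and Their Supports.** Imani et al. (2024) analyze the bias of the histogram loss and bound the prediction error through the support radius. [AHL] and Chang et al. (2026), the works closest to ours, use such bounds to design adjustment rules. Their bounds on the Bellman error are one-sided, so they do not identify an optimal rule. Exponentially spaced shared bins appear in Hafner et al. (2023), and state-dependent atoms appear in quantile methods (Dabney et al., 2018). Our contribution is the optimal value error as a function of the horizon and the number of bins.

**Variance-Dependent Analysis.** The gain from $H^2$ to $H^{3/2}$ rests on the law of total variance, as in Azar et al. (2013). The quadratic barrier in Appendix B.3 is one way to express that law. Log loss gives first-order guarantees (Foster & Krishnamurthy, 2021; Ayoub et al., 2024). Second-order guarantees follow from modeling the whole return distribution (Wang et al., 2024a,b) or, in regression, from a min-max betting loss (Li & Jun, 2025). These works do not study the placement of finitely many bins. Our coverage argument follows Munos & Szepesvári (2008).

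**Quantization and Mean Estimation.** Locating a center and then using geometric scales is a known approach to mean estimation (Feldman, 2017; Miao, 2026). Logarithmic and shrinking quantizers are classical in control (Elia & Mitter, 2001; Brockett & Liberzon, 2000). Our adaptation to unknown $\sigma$ resembles the nested estimates of Jain et al. (2022). The vertex count in Theorem 4.3 is borrowed from extension complexity (Goemans, 2015).

## B Proofs

### B.1 Proof of Proposition 3.1

(i) Write $f_i-\pi_i=2\sqrt{\pi_i}(\sqrt{f_i}-\sqrt{\pi_i})+(\sqrt{f_i}-\sqrt{\pi_i})^2$. Multiply by $z_i-c$, sum over $i$, and apply Cauchy–Schwarz to the first term.

(ii) The case $\Gamma=0$ is trivial. Let $G=\operatorname{clip}_{[-\kappa,\kappa]}(Z-\mu)$, with value $G_i$ at $z_i$. Then $\operatorname{Cov}(Z,G)=\Gamma\ge\mathbb EG^2$. Put $t=b/\Gamma$ and

$$f_i=\pi_i\big(1+t(G_i-\mathbb EG)\big).$$

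Since $|t|\le1/(4\kappa)$, this is a distribution with $f\ge\pi/2$, and its mean is $\mu+b$. Moreover, $\mathrm{KL}(\pi\|f)\le2t^2\operatorname{Var}G\le2b^2/\Gamma\le\tau$. For the last claim take $\kappa=d$, so that $\Gamma\ge d^2$. ∎

### B.2 Proofs of Theorem 3.1 and Theorem 3.2

*Proof of Theorem 3.1.* Take $2m$ states, each with one action and a self-loop. Choose their values $Q^*(j)$ in $[-H/2,H/2]$ with spacing $H/(2m)$, and let the rewards be $Q^*(j)/H$. The open intervals of radius $H/(4m)$ around these values are disjoint. At each iteration, at least $m$ of them contain no atom. Call the corresponding states *exposed*.

We may assume $\beta\le H/(16m)$, since otherwise the bound is negative. When $\|D_k\|_\infty>H/(16m)$, use exact fits.

When $\|D_k\|_\infty\le H/(16m)$, the label mean $\mu_j$ is within $\beta$ of the target $Q^*(j)+\gamma D_k(j)$, and so within $H/(8m)$ of $Q^*(j)$. At an exposed state, it is therefore at least $H/(8m)$ from every atom. By Proposition 3.1(ii), we can choose the readout $\mu_j+b$ there, with $b=H\sqrt\tau/(16m)$. Use exact fits elsewhere. Clipping is inactive, and the average error over states satisfies

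$$\bar D_{k+1}\ge(1-\alpha/H)\bar D_k+\alpha(b/2-\beta).$$

If $\|D_k\|_\infty>H/(16m)$ infinitely often, the bound follows from $H\sqrt\tau\le1$. Otherwise the recursion holds for all large $k$, and gives $\liminf\bar D_k\ge H(b/2-\beta)$.

For the last claim, drop the assumption on $\beta$ and pick an exposed state $j$ at each iteration. If $|\mu_j-Q^*(j)|\ge H/(8m)$, fit exactly. Otherwise move the readout by $b$ away from $Q^*(j)$. At every iteration some readout is then at least $b$ from its optimal value. Since $\alpha$ is fixed and $|Q^*|\le H/2$, this rules out $Q_k\to Q^*$. ∎

*Proof of Theorem 3.2.*

**Step 1: Parameters.** Put

$$j=\Big\lfloor\frac{m-1}{1+\ln\Lambda}\Big\rfloor,\qquad M=m+j,\qquad \lambda=H^{1/(M-1)},\qquad\theta=\frac{j+1}M .$$

We have $M\le3(m-1)$ and $j+1\ge\max\{1,(m-1)/(1+\ln\Lambda)\}$. Also $\lambda=\Lambda^{1-j/(M-1)}$. Hence

$$1/(3\ell)\le\theta\le1,\qquad \Lambda/e\le\lambda\le\Lambda.\tag{2}$$

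Use the jump sizes $J=(H/4)\lambda^{-i}$ for $0\le i<\lceil M/2\rceil$. The smallest, $J_{\min}$, equals $\sqrt H/4$ for odd $M$ and $\sqrt{\lambda H}/4$ for even $M$.

**Step 2: The MDP.** There is one action. States are the real numbers $u$ reachable from $0$ as follows. If $|u|\le H/4$, the state is *interior*. It moves to each of $u+J$ and $u-J$ with probability $H/(64MJ^2)$, for each jump size $J$, and otherwise stays at $u$. All other states are absorbing.

There are at most $M+1$ signed jumps. Their total probability is at most $(M+1)/(4M)<1$, and the variance of a step is at most $H/16$.

The reward on arriving at $u'$ is $u'/H\in[-1/2,1/2]$. The state is a martingale, so $Q^*(u)=u$ and $Y_k=u'+\gamma D_k(u')$. By Kolmogorov's inequality, the chain started at $0$ leaves the interior by time $t$ with probability at most $t/H$. Therefore

$$\sum_{t\ge0}\gamma^t\Pr(u_t\text{ is interior})\ge\sum_{0\le t\le H/2}(1-t/H)^2\ge H/8.\tag{3}$$

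**Step 3: Every histogram misses some scales.** Suppose $\beta$ and $\|D_k\|_\infty$ are at most $\sqrt H/64$. Fix an interior state $u$. Draw $u'$, then draw an atom $Z$ from $p(Y_k)$, and let $\mu=\mathbb EZ$. Both $|\mathbb E[Z\mid u']-u'|$ and $|\mu-u|$ are at most $\sqrt H/32$. Thus

$$\pm\mathbb E[Z-\mu\mid u'=u\pm J]\ge3J/4.\tag{4}$$

Consider the intervals $\pm[J/2,\lambda J/2)$, adding the central interval $(-J_{\min}/2,J_{\min}/2)$ if $M$ is even. These are $M+1$ disjoint intervals. At least $j+1$ of them contain none of the $m$ numbers $z_i-\mu$.

Take $\kappa=\lambda H/8$ in Proposition 3.1(ii). If $[J/2,\lambda J/2)$ is one of these empty intervals, (4) gives

$$\mathbb E\big[(Z-\mu)\mathbf 1\{Z-\mu\ge\lambda J/2\}\mid u'=u+J\big]\ge J/4 .$$

Since $\kappa\ge\lambda J/2$, this jump contributes at least

$$\frac H{64MJ^2}\cdot\frac{\lambda J}2\cdot\frac J4=\frac{\lambda H}{512M}$$

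to $\Gamma$. Negative intervals are symmetric, and contributions from distinct jumps add. If the central interval is empty, then $\Gamma\ge J_{\min}^2/4=\lambda H/64$ directly. In all cases $\Gamma\ge\theta\lambda H/512$.

Every shift up to $\min\{\theta/256,\sqrt{\theta\lambda H\tau}/32\}$ is therefore attainable. Now $\lambda\tau\le H^{-2}$ and $1/H\le1/\ell\le3\theta$, so $\sqrt{\theta\lambda H\tau}\le2\theta$. Hence the shift $b=\sqrt{\theta\lambda H\tau}/512$ is attainable.

**Step 4: Accumulation.** We show $\limsup\|D_k\|_\infty\ge bH/8-H\beta$, which proves the theorem by (2). Note that $bH/8\le\sqrt H/4096$. We may thus assume $\beta\le\sqrt H/64$.

Whenever $\|D_k\|_\infty\le\sqrt H/64$, shift every interior readout up by $b$. Use exact fits in all other cases. If this condition fails infinitely often, we are done. Otherwise, for all large $k$, clipping is inactive and

$$D_{k+1}\ge(1-\alpha)D_k+\alpha\big(\gamma PD_k+b\mathbf 1_{\rm interior}-\beta\big),$$

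where $P$ is the transition kernel. The right side is a monotone contraction applied to $D_k$. By (3), its fixed point is at least $bH/8-H\beta$ at state $0$. ∎

### B.3 Proof of Theorem 3.3

Call a two-hot histogram *$(\lambda,\omega)$-centered at $c$* if

$$\sum_ip_i(y)(z_i-c)^2\le\lambda\big((y-c)^2+\omega^2\big)\quad\text{for all real }y.$$

**Lemma B.1.** *The grid $c+\mathcal G(\xi,\lambda)$ is $(\lambda,\xi\lambda^{-(m-1)/2})$-centered at $c$. The uniform grid from $-H$ to $H$ is $(1,H/(m-1))$-centered at every $c\in[-H,H]$.*

*Proof.* For the first claim take $c=0$ and $y\ge0$. Let $\omega=\xi\lambda^{-(m-1)/2}$ and $Z\sim p(y)$. If $y$ is at least the smallest positive atom, then $0\le Z\le\lambda y$ and $\mathbb EZ\le y$, so $\mathbb EZ^2\le\lambda y^2$.

Suppose $y$ is smaller. For even $m$, that atom is $\omega\sqrt\lambda$, and $Z^2=\lambda\omega^2$. For odd $m$, it is $\lambda\omega$, and $\mathbb EZ^2=\lambda\omega y\le\lambda(y^2+\omega^2)$.

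On the uniform grid, clipping does not increase $|y-c|$, and rounding adds variance at most $(H/(m-1))^2$. ∎

The next lemma lets us replace the actual target by any upper or lower bound on it.

**Lemma B.2.** *Take a two-hot histogram with atoms $z_1<\dots<z_m$ that is $(\lambda,\omega)$-centered at $c$, with $|z_i-c|\le\xi$. Let $h=h(\mathbb Ep(Y),f)$. For every square-integrable $\bar Y\ge Y$,*

$$\langle z,f\rangle\le\mathbb E\bar Y+\mathbb E(z_1-\bar Y)_++2\sqrt\lambda\,h\big(\|\bar Y-c\|_{L^2}+\omega\big)+\xi h^2 .$$

*The mirror inequality holds for variables below $Y$.*

*Proof.* Two-hot labels are stochastically increasing in $y$. So some Markov kernel on the atoms, which never moves mass downward, maps $\mathbb Ep(Y)$ to $\bar\pi=\mathbb Ep(\bar Y)$. Let $\bar f$ be the image of $f$ under this kernel. Then $\langle z,f\rangle\le\langle z,\bar f\rangle$, and $h(\bar\pi,\bar f)\le h$ by data processing. Apply Proposition 3.1(i) to $(\bar\pi,\bar f)$, and use $\langle z,\bar\pi\rangle\le\mathbb E\bar Y+\mathbb E(z_1-\bar Y)_+$. ∎

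*Proof of Theorem 3.3.* Both histograms cover $[-H,H]$ and have atoms within $2H$ of $Q_k(x)$. They are $(\lambda,\omega)$-centered at $Q_k(x)$, with $(\lambda,\omega)=(\Lambda,2\sqrt H)$ and $(1,H/(m-1))$ respectively. In this proof put $\eta=\sqrt{\lambda\tau}$ and $c_k=2H(1-1/(4H))^k$. It suffices to show

$$\|D_k\|_\infty\le\eta(48H^{3/2}+4H\omega)+c_k .$$

This is trivial if $\eta\sqrt H>1/24$, so assume otherwise. Define the barrier

$$W(q)=B(2H^2-q^2)+4H\eta\omega,\qquad B=12\eta/\sqrt H\le1/(2H).$$

On $[-H,H]$, $W$ is nonnegative and both $q\pm W(q)$ are nondecreasing. We prove by induction that

$$|Q_k-Q^*|\le W(Q^*)+c_k.\tag{5}$$

This implies the desired bound, and it holds for $k=0$.

Assume (5) and fix $x$. All expectations are conditional on $x$. Monotonicity gives $|V_k-V^*|\le W(V^*)+c_k$. Hence

$$\bar Y:=Y^*+\gamma W(V^*(s'))+\gamma c_k\ge Y_k\ge z_1 .$$

Write $\mathbb E\bar Y-Q_k(x)=S-T$, where

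$$S=Q^*(x)+W(Q^*(x))+c_k-Q_k(x)\ge0,\qquad T=W(Q^*(x))-\gamma\,\mathbb EW(V^*(s'))+c_k/H .$$

By convexity, $(Y^*)^2=((1-\gamma)Hr+\gamma V^*(s'))^2\le H+\gamma V^*(s')^2$. Thus $\gamma\mathbb EV^*(s')^2-Q^*(x)^2\ge v-H$, and

$$T\ge B(v+H)+4\eta\omega+c_k/H.\tag{6}$$

The function $W$ is 1-Lipschitz on $[-H,H]$, and $\gamma V^*(s')=Y^*-r$ has standard deviation at most $\sqrt v+1$. So $\bar Y$ has standard deviation at most $2\sqrt v+1$, and

$$\|\bar Y-Q_k(x)\|_{L^2}\le2\sqrt v+1+S+T.$$

Lemma B.2 and $2\eta\le1/2$ now give

$$\tfrac12\big(\langle z,f_k\rangle-Q_k\big)\le\tfrac34S-\tfrac14T+\eta(2\sqrt v+1+\omega)+H\tau .$$

Each of $2\eta\sqrt v$, $\eta$ and $H\tau$ is at most $\eta(v+H)/\sqrt H$. For the last, use $H\tau\le H\eta^2\le\eta\sqrt H$. By (6), the right side is at most $S-c_k/(4H)$.

The unclipped update is therefore at most $Q^*+W(Q^*)+c_{k+1}$. The mirror argument, with $Y^*-\gamma W(V^*(s'))-\gamma c_k$, gives the lower bound. Clipping does not increase the distance to $Q^*$. ∎

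### B.4 Proof of Theorem 4.1

Put $\bar\gamma=(1+\gamma)/2$, $\zeta=\sqrt{C\tau}$ and $h_k=h(\pi_k,f_k)$. Let $e_k(x)=\langle z,f_k(x)\rangle-\mathbb E[Y_k\mid x]$. Let $P_k$ take one transition and then choose an action maximizing $|D_k(s',\cdot)|$. With $M_k=(I+\gamma P_k)/2$,

$$|D_{k+1}|\le M_k|D_k|+|e_k|/2.\tag{7}$$

**A crude bound.** Let $\|\cdot\|_*$ be the supremum of the $L^2(\rho)$ norms over $\mathcal R$. We have $|e_k|\le2H\|f_k-\pi_k\|_1\le4Hh_k$ and $\|h_k\|_*\le\zeta$. Since $P_k$ is nonexpansive for $\|\cdot\|_*$, (7) gives

$$\|D_k\|_*\le2H\bar\gamma^k+4H^2\zeta.\tag{8}$$

**Total variance.** Let $\rho_k=\rho M_{K-1}\cdots M_{k+1}$. This is $\bar\gamma^{K-1-k}$ times an element of $\mathcal R$, so the masses of $\rho_0,\dots,\rho_{K-1}$ sum to at most $2H$.

Let $\Phi=(H-Q^*)^2\in[0,4H^2]$. Convexity gives $(H-Y^*)^2\le4H+\gamma(H-V^*(s'))^2$. Since $Q^*\le V^*\le H$, it follows that

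$$v\le4H+\gamma P_k\Phi-\Phi=4H+2(M_k\Phi-\Phi).$$

Because $\rho_kM_k=\rho_{k-1}$, the sum telescopes, and $\sum_{k<K}\rho_kv\le16H^2$.

**The refined bound.** Lemma B.2, applied in both directions to $Y_k$ itself, yields

$$|e_k|/2\le\sqrt\Lambda\,h_k\Big(\sqrt v+2\sqrt H+|D_k|+\sqrt{P_kD_k^2}\Big)+Hh_k^2 .$$

Integrate against $\rho_k$, sum, and use Cauchy–Schwarz with (8):

$$\tfrac12\sum_{k<K}\rho_k|e_k|\le\sqrt\Lambda\Big((\sqrt{32}+4)H^{3/2}\zeta+4HK\zeta\bar\gamma^{K-1}+16H^3\zeta^2\Big)+2H^2\zeta^2 .$$

Unrolling (7) adds at most $2H\bar\gamma^K$, which proves the inequality.

**Sample complexity.** We use the standard likelihood argument (see Wang et al., 2024b), conditionally on the past. For a fixed $f$, Jensen's inequality gives

$$\mathbb E\exp\Big(\tfrac12\sum_ip_i(Y_k)\ln\frac{f_i}{\pi_{k,i}}\Big)\le\mathbb E_\nu\sum_i\sqrt{f_i\pi_{k,i}}=1-\tfrac12\mathbb E_\nu h(\pi_k,f)^2 .$$

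By Markov's inequality, $f$ has empirical CE no larger than that of $\pi_k$ with probability at most $\exp(-n\mathbb E_\nu h^2/2)$. A union bound allows $\tau=2\ln(KN/\delta)/n$ at all $K$ iterations. With the stated $K$ and $n$, each of the three terms is at most $\varepsilon/3$. ∎

### B.5 Proof of Theorem 4.2

Put $\lambda=\tau^{-1/m}$. Then $\sqrt{\lambda\tau}=\lambda^{-(m-1)/2}=\eta$, and $\tau\le\eta^2$.

(i) By Lemma B.1, the histogram at iteration $k$ is $(\lambda,\omega_k)$-centered at $Q_k(x)$, with radius $\xi=\omega_k/\eta$. Let $c_k=24H\eta\omega_k$. Suppose that $\omega_k\ge\sigma$ and $\|D_k\|_\infty\le c_k$, as holds for $k=0$.

Fix $x$ and take $\bar Y=Y^*+\gamma c_k\ge Y_k$. Then $\mathbb E\bar Y-Q_k(x)=S-T$, where $S=c_k-D_k(x)\ge0$ and $T=24\eta\omega_k\le\xi/2$. Using $(u-t)_+\le u^2/(4t)$ for $t>0$,

$$\mathbb E(z_1-\bar Y)_+\le\mathbb E\big(Q^*(x)-Y^*-\xi/2\big)_+\le\sigma^2/(2\xi)\le\eta\omega_k/2 .$$

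Also $\xi\tau\le\eta\omega_k$. Lemma B.2 gives

$$\tfrac12\big(\langle z,f_k\rangle-Q_k\big)\le\tfrac34S-\tfrac14T+\tfrac{11}4\eta\omega_k\le S-3\eta\omega_k .$$

The clipped increment obeys the same bound, because $S\ge0$. Hence $D_{k+1}\le c_k-3\eta\omega_k=c_{k+1}$. The lower bound is symmetric.

The induction runs up to and including the first index $k_0$, if there is one, with $\omega_{k_0}<\sigma$. There the error is at most $24H\eta\sigma$. All later increments total at most $3\eta\sum_{k\ge k_0}\omega_k\le24H\eta\sigma$.

(ii) Take $c=0$, and suppose that all the errors are below $\varepsilon=\sigma\eta/512$. Consider the sizes $J=(\sigma/\eta)\lambda^{-i}$ for $0\le i<\lceil m/2\rceil$. The smallest is $\sigma$ for odd $m$ and $\sigma\sqrt\lambda$ for even $m$. As in Appendix B.2, there is no atom in one of the intervals $\pm[J/2,\lambda J/2)$, or else $m$ is even and there is none in $(-\sigma\sqrt\lambda/2,\sigma\sqrt\lambda/2)$.

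In the second case take $Y=0$. Its label mean is at least $\sigma\sqrt\lambda/4$ from every atom. Shifts of $\pm\sigma\eta/8$ are attainable, a contradiction.

In the first case, assume by symmetry that the interval is positive. Let $Y=J$ with probability $\theta=\sigma^2/(16J^2)$, and $Y=0$ otherwise. Considering exact fits for this target and for the target $0$ gives

$$|\langle z,p(J)\rangle-J|\le2\varepsilon/\theta\le J/16,\qquad|\mu|\le\theta J+\varepsilon\le J/8 .$$

Therefore $\mathbb E[Z\mathbf 1\{Z\ge\lambda J/2\}\mid Y=J]\ge J/3$. When $Z\ge\lambda J/2$, we have $Z-\mu\ge3Z/4\ge\kappa:=\lambda J/4$. So $\Gamma\ge\theta\kappa J/4=\lambda\sigma^2/256$. Since $J\le\sigma/\eta$, Proposition 3.1(ii) allows shifts of $\pm\sigma\eta/256$, again a contradiction. ∎

### B.6 Proof of Theorem 4.3

Let $\mathcal C$ and $\mathcal A$ be the convex and affine hulls of $p([-H/2,H/2])$. Zero projection error makes $d$ affine on $\mathcal C$. Let $\tilde d$ be its affine extension to $\mathcal A$.

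A vertex of the polytope $\mathcal A\cap\Delta_m$ is determined by its set of nonzero coordinates, so there are fewer than $2^m$ vertices. Choose $y\in[-H/2,H/2]$ with $|y-\tilde d(w)|\ge2^{-m-1}H$ for every vertex $w$. By Carathéodory's theorem, $p(y)$ is a mixture of at most $m$ vertices. One of them satisfies $w\le m\,p(y)$ coordinatewise.

Choose $y_1,\dots,y_n\in[-H/2,H/2]$ whose labels affinely span $\mathcal A$, and put $\varepsilon=2^{-m-2}/H$. Let $Y=y$ with probability $1-\varepsilon$, and otherwise let $Y$ be uniform on the $y_i$. Its mean label $\pi$ lies in the relative interior of $\mathcal C$. Moreover, $w\le2m\pi$ and $|\mathbb EY-y|\le2^{-m-2}$.

Set $f=(1-t)\pi+tw$ with $t=\sqrt{\tau/(4m)}$. For small $\tau$, we have $f\in\mathcal C$ and $\mathrm{KL}(\pi\|f)\le4mt^2=\tau$. Its readout error is

$$e=d(f)-\mathbb EY=t\big(\tilde d(w)-\mathbb EY\big),\qquad|e|\ge2^{-m-2}Ht .$$

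Build a one-action MDP with absorbing states $1,\dots,n$, where every transition into $i$ pays $y_i/H$. One further state $x$ moves to a uniform absorbing state with probability $\varepsilon$. Otherwise it stays put and pays $y-\gamma d(f)$, which lies in $[-1,1]$ for small $\tau$.

Initialize $Q_0(i)=y_i$ and $Q_0(x)=d(f)$. The target at $x$ then has the law of $Y$. Using the fit $f$ at $x$ and exact fits elsewhere keeps $Q_k=Q_0$ for all $k$. Finally,

$$|Q_0(x)-Q^*(x)|=\frac{|e|}{1-\gamma(1-\varepsilon)}\ge\frac{H|e|}2\ge2^{-m-4}H^2\sqrt{\tau/m}.\qquad∎$$
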